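# Causality and the Decidable Equalities of Finite-State Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-separation test verifies an experiment that passes once through a causal diagram. Real protocols loop, react to their measurements, and stop at data-dependent times, while the systems under study remember earlier treatments. We show that exact verification remains possible in this setting. A *world* is a network of unknown mechanisms with unrestricted hidden memory, wired according to a directed graph that may have cycles. An *experiment* is a finite-state probabilistic program that calls these mechanisms, writes logs of unbounded length, and can always reach a halting state. We prove that it is decidable whether two logs are independent given a third in every world where the experiment halts almost surely. For a fixed graph, the test runs in time polynomial in the experiment's transition table. More generally, we decide every polynomial identity among probabilities of logs whose factors share logs acyclically. For any finite list of acceptance probabilities, we can also compute all their polynomial laws and decide whether one is a rational function of the others. Three neighboring problems are undecidable: inequalities, conditioning on two unsynchronized logs, and possibilistic independence.

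## 1 Introduction

Zhang, Luo, Bielicke, Jun, and Chlipala [2026] propose that experiment designs be verified as programs are. They take a first step by proving that $d$-separation, a syntactic test on a causal DAG, agrees with a deterministic property modeled on noninterference. Their theorem concerns a single acyclic pass through a diagram. It leaves open the larger question behind their project. Given the experiment itself as a program, and a diagram as the only assumption about the world, *can a machine decide whether the experiment has the property on which its analysis relies?*

Consider a study with two unrelated patients. The protocol repeatedly picks a patient at random and, if that patient has not yet responded, treats them and records the outcome. If it continues until *both* have responded, the two records are independent, however earlier doses affect later ones. If it stops when *either* has responded, they may be dependent. The two protocols differ in one Boolean connective. An analysis that sees only which variables each statement reads cannot tell them apart.

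There is reason to expect that no exact analysis exists. Runs have no length bound, so we cannot unroll the protocol into one finite DAG. The hidden state has no size bound, so we cannot treat the world as finitely many real parameters. Moreover, quantifying over several components that cannot see one another is a classic source of undecidability [Peterson and Reif 1979; Pnueli and Rosner 1990].

We find that equalities between probabilities escape these obstacles. Our argument draws on two bodies of work.

1. *Algebraic statistics* describes a static hidden-variable model by polynomial constraints. Evans [2018] found all equality constraints of such models by perturbing the uniform distribution. We develop a version for mechanisms with memory. It gives infinitely many coordinates that determine all observable behavior and obey no polynomial relation.
2. *Multitape automata* have an undecidable language-equivalence problem, yet equivalence becomes decidable when runs are counted [Harju and Karhumäki 1991]. We show that such an automaton computes the expansion of an experiment in our coordinates.

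Together, these steps give a sound and complete verifier for a broad class of equalities about finite-state experiments, including conditional independence given one log. The guarantee covers every world in which the experiments halt almost surely. To our knowledge, this is the first exact procedure for this problem that allows both unbounded interaction and several unknown mechanisms with unbounded memory.

The result also bears on a question raised by Zhang et al., who ask why causal reasoning needs probability. On DAGs, their theorem shows that it can be avoided. For experiments with loops, we show that probabilistic independence is decidable while its standard probability-free counterpart is not.

We begin with background, then state the central theorem and examine its consequences. We prove the theorem afterward.

## 2 Background

### 2.1 Causal Diagrams and Their Equalities

In a structural causal model, each node of a DAG is a function of its parents and an independent *unobserved term*. A conditional independence holds in all such models exactly when the corresponding $d$-separation holds [Geiger et al. 1990], and binary variables suffice for counterexamples [Meek 1995].

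Conditional independence is the polynomial identity $P(a,b,z)P(z)=P(a,z)P(b,z)$. Many other claims about designs also have this form. An unbiasedness claim is linear in probabilities, and a rational identification formula becomes polynomial once its denominator is cleared. We therefore use polynomial identities as our specifications.

### 2.2 Weighted Multitape Automata

An *automaton* has finitely many states, each with rational initial and final weights, and finitely many tapes with finite alphabets. Each transition has a rational weight and appends one letter to one tape. The weight of a path is the product of its initial, transition, and final weights. The *value* of a tuple of words is the total weight of the paths that write it. An automaton is *zero* if every value is zero.

**Theorem 2.1** (Harju and Karhumäki [1991]; see also Worrell [2013]). *A nonzero automaton with $N$ states has a nonzero value on a tuple of total length below $N$.*

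We recall their argument, which applies unchanged to rational weights. The algebra of rational combinations of tuples of words embeds in a division ring $K$, by the Malcev–Neumann construction on a product of free groups. Collect the transitions in a matrix $T$ over $K$, with initial and final vectors $\alpha$ and $\eta$. Then $\alpha T^\ell\eta$ lists the values of all tuples of length $\ell$. Since $K^N$ has dimension $N$, every $\alpha T^\ell$ is a left linear combination of $\alpha,\dots,\alpha T^{N-1}$. Multiplying by $\eta$ proves the claim.

We use the next result only for our polynomial time bound.

**Theorem 2.2** (Arvind, Chatterjee, and Mukhopadhyay [2024]). *For each fixed number of tapes, zeroness of an automaton is decidable in deterministic polynomial time.*

Disjoint unions of automata compute linear combinations. Products need a restriction, as in the standard composition of transducers.

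**Lemma 2.3.** *If automata with $N_1$ and $N_2$ states share at most one tape, then an automaton with $2N_1N_2$ states computes the product of their values.*

*Proof.* Keep a state of each automaton. They write each letter of the shared tape jointly, multiplying their weights. In each stretch without a shared letter, require all moves of the first automaton to precede all moves of the second. One extra bit enforces this order. Each pair of paths that agree on the shared tape then corresponds to exactly one combined path. ∎

## 3 A New Characterization of Valid Experiments

### 3.1 Function-Based Worlds with Memory

A *diagram* is a finite directed graph $G$ on nodes $V$, without self-loops but possibly with cycles. We say that $v$ *reads* $u$ if $u=v$ or $u\to v$ is an edge. Edges describe hidden influence. Values that the experimenter sees or sets will travel through the experiment instead. Fix a finite nonempty set $I$ of inputs.

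**Definition 3.1.** A *world* $W$ gives each node $v$ a measurable state space $X_v$, an initial state, a probability space $U_v$ of unobserved terms, and a measurable node function
$$f_v:\ I\times\prod_{u\text{ read by }v}X_u\times U_v\ \longrightarrow\ X_v\times\{+1,-1\}.$$
A *call* $(v,i)$ draws a fresh independent unobserved term and evaluates $f_v$ on input $i$ and the current states. The first component of the result replaces the state of $v$. The second is returned as the *answer*.

Only answers are visible. An answer from a larger finite set can be obtained by several consecutive calls. A hidden confounder is a node that is called once at the start and whose answer is ignored.

### 3.2 Experiments and Specifications

**Definition 3.2.** An *experiment* has finitely many control states, including a start state and some halting states. Some halting states are *accepting*. Each nonhalting state does one of the following.

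1. *Flip:* choose a successor with given positive rational probabilities.
2. *Write:* append a letter from a finite alphabet to a named log, and move to a successor.
3. *Call:* make a call $(v,i)$, and take one of two transitions according to the answer.

We require that every control state have a path to a halting state.

An *atom* is an expression $\Pr[E;\,L_1=y_1,\dots,L_k=y_k]$, where $k\ge0$, the $L_j$ are distinct logs of experiment $E$, and the $y_j$ are distinct variables ranging over words. It denotes the probability that $E$, started on the world's initial states, accepts with these logs. Other logs are ignored.

**Definition 3.3.** A *specification* $\Phi$ is a rational linear combination of products of atoms, in which every product mentions every variable of $\Phi$. Its *degree* is the largest number of atoms in a product.

- $\Phi$ is *valid* if it equals zero for all values of its variables, in every world where all its experiments halt almost surely.
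- $\Phi$ is *acyclic* if the atoms of each product can be ordered so that each shares at most one variable with all earlier atoms combined.

Our main example says that logs $A$ and $B$ are independent given log $Z$ and acceptance:
$$\Pr[E;A{=}a,B{=}b,Z{=}z]\,\Pr[E;Z{=}z]-\Pr[E;A{=}a,Z{=}z]\,\Pr[E;B{=}b,Z{=}z].\tag{3.1}$$
This specification is acyclic, since only $z$ is shared. The log $Z$ may record any number of measurements, in the order they were written. Specifications of degree one, and those without variables, are also acyclic.

### 3.3 Defining Balance

Validity quantifies over all worlds. We now define a condition that mentions none.

Take a finite sequence of calls, and name the $k$th call to $v$ the *event* $(v,k)$. Label each event with its input. Draw an arrow from each event of $u$ to every later event of a node that reads $u$. The resulting labeled DAG is the *unfolding* of the sequence. The *past* of an event is the labeled subgraph induced by that event and its ancestors. A set of events is *closed* if it contains the ancestors of its members. A closed set induces the unfolding of the corresponding subsequence, with the same event names.

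**Definition 3.4.** A *pattern* is an unfolding in which some events are *marked*. Its *core* is the union of the pasts of the marked events, with their marks. A *fragment* is a nonempty pattern that equals its core and is connected when directions are ignored. We write $|D|$ for the number of events of a fragment $D$.

Patterns are equal when they have the same events, arrows, inputs, and marks. The connected components of the core of a pattern $P$ are fragments, and we write $\mathrm{frag}(P)$ for the set of them. There are at most $|V|$, because any two events of one node are joined by an arrow.

The *moment* $m_W(P)$ is the expected product of the answers at the marked events, when the calls are made in world $W$.

**Lemma 3.5.** *The moment depends only on $W$ and the pattern, and*
$$m_W(P)=\prod_{D\in\mathrm{frag}(P)}m_W(D).$$

*Proof.* Draw an unobserved term for each event in advance. For each node that it reads, an event uses the state left by the latest event of that node with an arrow to it, or the initial state if there is none. By induction, its answer is a function of the unobserved terms in its past, and its past determines that function. Different components are disjoint closed sets, so their answers are independent. ∎

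A *run* $\rho$ is a sequence of transitions from the start state to a halting state. Let $w(\rho)$ be the product of its flip probabilities, times $\tfrac12$ for each call. This is its probability in the *fair chain*, where a fair coin answers every call. The fair chain is finite and can always reach a halting state, so it halts almost surely.

For a set $M$ of events of $\rho$, let $P(\rho,M)$ be the unfolding of $\rho$ with $M$ marked. Let $\mathrm{sgn}(\rho,M)$ be the product of the answers that $\rho$ records at $M$.

**Definition 3.6.** Introduce a commuting indeterminate $\theta_D$ for every fragment $D$. The *expansion* of an atom, at given values of its variables, is
$$\sum_{\rho}\ \sum_{M}\ w(\rho)\,\mathrm{sgn}(\rho,M)\prod_{D\in\mathrm{frag}(P(\rho,M))}\theta_D,\tag{3.2}$$
where $\rho$ ranges over accepting runs with the required logs. Replacing each atom of $\Phi$ by its expansion at values $y$ gives a formal series $\widehat\Phi_y$. We call $\Phi$ *balanced* if $\widehat\Phi_y=0$ for every $y$.

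These series are well defined. A monomial in (3.2) determines $M$, so its coefficient is an absolutely convergent sum, dominated by $\sum_\rho w(\rho)\le1$. Each expansion has degree at most $|V|$. Products make sense because a monomial has finitely many divisors.

**Example 3.7.** Let $G$ be $u\to v$. Call $u$ and then $v$, write their answers to $A$ and $B$, leave $Z$ empty, and accept. The joint probability expands to $\tfrac14(1+a\theta_1+b\theta_2+ab\theta_3)$. Here the three fragments mark the first event, the second event, and both. Specification (3.1) becomes $\tfrac14ab(\theta_3-\theta_1\theta_2)$, so it is not balanced. If we delete the edge, the doubly marked pattern splits in two. Then $\theta_1\theta_2$ replaces $\theta_3$, and the specification is balanced.

### 3.4 Validity $\Longleftrightarrow$ Balance

A world has *horizon $H$* if $m_W(P)=0$ whenever some marked event of $P$ has more than $H$ events in its past. Informally, such a world answers with pure noise once a history becomes long.

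**Theorem 3.8.** *Let $\Phi$ be a specification over a diagram $G$.*

1. *$\Phi$ is valid if and only if it is balanced.*
2. *Validity of acyclic specifications is decidable in exponential space. It is decidable in polynomial time when $G$, the degree, and the number of variables are fixed, and experiments are given as transition tables.*
3. *Suppose $\Phi$ is acyclic, with $J$ products, degree $d$, and at most $n$ control states per experiment. There is a computable $N\le Jn^d\,2^{\mathrm{poly}(d,|V|)}$ such that, if $\Phi$ is not valid, it fails on logs of total length below $N$ in a world with finite state spaces and horizon $N$.*

Sections 5 and 6 prove the two directions of part 1. Section 7 proves parts 2 and 3.

Lemma 5.1 will show that *every* experiment halts almost surely in a world of finite horizon. By part 3, validity of an acyclic specification is therefore unchanged if we require additional experiments to halt. We use this fact in the next section.

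## 4 Consequences of the Characterization

### 4.1 Special Cases

Given a causal DAG on binary variables, take the diagram with the same nodes and no edges. Let the experiment call each node once, in topological order, passing the answers of its DAG parents as input. The worlds then produce exactly the Bayesian networks on that DAG. Hence (3.1) is balanced exactly when the corresponding $d$-separation holds. For two nodes, this is also the semantic separation of Zhang et al. An intervention is modeled by passing a chosen value in place of an answer.

Loops let us express procedures like the one Zhang et al. use to motivate repair.

**Example 4.1.** An experiment draws a random dose $\pm1$, writes it to $A$, and gives it to a blood-oxygen node $z$. While $z$ answers $-1$, the experiment calls it again with a corrective treatment. All answers of $z$ go to $Z$. Finally, it calls a health node $v$ with a fixed input and writes the answer to $B$.

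With no edges, (3.1) is valid. With an edge $z\to v$, it fails: $z$ can store the dose and answer $+1$, and $v$ can announce the dose. It also fails if $z$ and $v$ share a hidden confounder holding a random sign. In that case, $z$ can first answer with the dose times the sign and afterward with $+1$, while $v$ announces the sign. Theorem 3.8 finds such verdicts mechanically, with no bound on the number of repairs.

A node can also represent a person. An unblinded clinician, or an adaptive attacker, is a node whose answers steer the experiment. A valid specification then holds for every strategy of that person under which the experiment halts almost surely.

### 4.2 Trials with Any Number of Subjects

A *trial* has finitely many *memory states*, one initial and some accepting. Each memory state $q$ has an experiment $E_q$ whose halting states are labeled by memory states. For each subject in turn, the trial runs the current $E_q$ on a fresh independent copy of the world and adopts the resulting label. This allows response-adaptive assignment, with a history of unbounded length for each subject.

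Logs are kept separately for each subject. For $k$ subjects, an atom is the probability of ending in an accepting memory state with given $k$-tuples of words in the named logs. A trial specification is *valid* if it vanishes for every $k$, the same in all atoms, in every world where all the $E_q$ halt almost surely.

**Corollary 4.2.** *Consider an acyclic trial specification with $J$ products, degree $d$, and at most $\kappa$ memory states per trial. It is valid if and only if it holds for all $k<J\kappa^d$. Its validity is decidable.*

*Proof.* Fix a world and an atom. For one subject's log values $y$, let $T(y)$ be the matrix whose $(q,q')$ entry is the probability that $E_q$ writes those logs and halts with label $q'$. The atom has the form $\alpha T(y^1)\cdots T(y^k)\eta$. Tensor products and direct sums put the whole specification in the same form, in dimension at most $J\kappa^d$.

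We now use the argument of Schützenberger [1961]. The span of the vectors $\alpha T(y^1)\cdots T(y^j)$ with $j\le k$ grows with $k$, and once it stalls it never grows again. It is therefore generated by vectors with $j<J\kappa^d$. This proves the cutoff.

For fixed $k$, multiplying out the matrices gives an ordinary specification. It is acyclic because different subjects use different variables. Theorem 3.8 decides each of these finitely many specifications. ∎

### 4.3 Synthesizing Test Oracles and Identification Formulas

Let $p_1,\dots,p_s$ be the acceptance probabilities of $s$ experiments. A *law* is a polynomial $q\in\mathbb Q[x_1,\dots,x_s]$ such that $q(p_1,\dots,p_s)=0$ in every world where all $s$ experiments halt almost surely. Each law is a test oracle, since probabilities that violate it falsify the diagram.

Suppose $p_1$ belongs to an ideal experiment that we cannot run. A *rational identification formula* is a pair $a,b\in\mathbb Q[x_2,\dots,x_s]$ such that $bx_1-a$ is a law and $b$ is not. It computes $p_1$ as $a/b$ wherever $b$ is nonzero.

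**Corollary 4.3.** *Given a diagram and finitely many experiments, one can compute a finite generating set for the ideal of laws of their acceptance probabilities. One can also decide whether a rational identification formula exists, and find one if so.*

*Proof.* Let $S_j$ be the expansion of $p_j$. By Theorem 3.8, the ideal of laws is $\mathfrak a=\{q:q(S_1,\dots,S_s)=0\}$, and membership in it is decidable.

Obtain $S_j^h$ from $S_j$ by setting $\theta_D=0$ whenever $|D|>h$. This is a polynomial whose coefficients are rational and computable, by Lemma 7.1. Let $\mathfrak a_h$ be the kernel of $x_j\mapsto S_j^h$. It is prime, and elimination computes generators for it [Cox et al. 2015].

We have $\mathfrak a_0\supseteq\mathfrak a_1\supseteq\cdots$, with intersection $\mathfrak a$. A chain of primes in $\mathbb Q[x_1,\dots,x_s]$ has at most $s$ strict inclusions, so eventually $\mathfrak a_h=\mathfrak a$. Compute these ideals in turn, and stop when all the generators are laws.

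For identification, we apply the test of García-Puente et al. [2010]. Compute the reduced lexicographic Gröbner basis of $\mathfrak a$, with $x_1$ largest. A basis element of degree one in $x_1$ gives a formula, because reducedness keeps its coefficient of $x_1$ out of $\mathfrak a$.

Conversely, given a formula, reduce $b$ modulo the basis. The leading monomial of $bx_1-a$ is divisible by that of some basis element. The latter must involve $x_1$, since $b$ is reduced. That basis element therefore has degree one in $x_1$. ∎

### 4.4 Why Probability and Equality Matter

The definition of Zhang et al. refers to ancestors in a fixed DAG, so it does not directly apply to our experiments. The standard probability-free notion that does apply is nondeducibility [Sutherland 1986]. Call $A$ and $B$ *possibilistically independent* given $Z$ if, whenever the logs $(a,b,z)$ and $(a',b',z)$ can occur, so can $(a,b',z)$. Here "can occur" means having positive probability, so only the support matters.

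**Theorem 4.4.** *Each of the following is undecidable, when required in all worlds where the experiment halts almost surely.*

1. *Possibilistic independence, even for two unconnected nodes, one-bit logs $A$ and $B$, and empty $Z$.*
2. *Independence of $A$ and $B$ given two separate logs $Z_1,Z_2$, even for experiments without calls.*
3. *A given rational upper bound on an acceptance probability, even for one node.*

*Proof.* (1) We adapt the two-player consistency test behind the results of Peterson and Reif [1979]. It is undecidable whether a finite set of Wang tiles tiles the plane [Berger 1966]. By compactness, this is equivalent to tiling a quadrant.

Our test chooses a random offset from $(0,0),(1,0),(0,1)$. It sends both nodes a geometrically distributed number of inputs `right`, followed by a geometrically distributed number of inputs `up`. The second node receives one extra input in the appropriate block if the offset requires it. Each node thus learns only its own position. A fixed number of further calls asks each node to name a tile. The test *fails* unless the tiles are equal, for the zero offset, or match along their common side, for the other offsets.

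A tiling gives a world where the test never fails. Conversely, suppose failure has probability zero. At fixed positions the two nodes answer independently, so every pair of individually possible tiles can occur. The zero offset therefore forces both nodes to name a single common tile at each position. The other offsets show that these tiles form a tiling.

The experiment now flips a coin. On heads, it writes a random one of $(0,0),(0,1),(1,0)$ to $(A,B)$. On tails, it runs the test, writing $(1,1)$ on failure and $(0,0)$ otherwise. It halts almost surely in every world. Possibilistic independence holds exactly when failure can occur. It thus holds in all worlds exactly when there is no tiling.

(2) Let morphisms $g_0,g_1$ be an instance of the correspondence problem of Post [1946]. Flip a bit $\beta$ and write it to both $A$ and $B$. Generate a random nonempty word $x$ letter by letter, with every such word possible. While doing so, write $x$ to $Z_1$ and $g_\beta(x)$ to $Z_2$. Independence holds exactly when $(Z_1,Z_2)$ determines $\beta$. This happens exactly when no nonempty $x$ has $g_0(x)=g_1(x)$.

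(3) It is undecidable whether a probabilistic automaton accepts some word with probability above a rational threshold [Paz 1971]. Let the experiment simulate the automaton, asking one node for each next letter or an end marker. Every call uses the same input, so the node learns nothing about the simulation. The acceptance probability is then an average over words, and each single word is supplied by some world. ∎

Part 2 shows that acyclicity cannot be dropped from Theorem 3.8(2). We now prove the central theorem.

## 5 Forward Direction: Validity Implies Balance

We argue by contrapositive. From a nonzero series $\widehat\Phi_y$, we construct a world in which $\Phi$ fails.

### 5.1 Worlds of Finite Horizon

**Lemma 5.1.** *In a world $W$ of horizon $H$, only finitely many fragments have nonzero moment, and every experiment halts almost surely. Every atom equals its expansion evaluated at $\theta_D=m_W(D)$.*

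*Proof.* A fragment is the union of the pasts of at most $|V|$ events, namely the last marked event of each node that has one. If its moment is nonzero, it therefore has at most $|V|H$ events. There are finitely many such fragments.

Fix a sequence of $\ell$ calls, with random answers $O_e$. The indicator that they equal given signs $o_e$ is $\prod_e(1+o_eO_e)/2$. Its expectation is
$$2^{-\ell}\sum_M\Big(\prod_{e\in M}o_e\Big)\,m_W(P_M),$$
where $P_M$ is the unfolding with $M$ marked.

Draw all unobserved terms in advance. An experiment follows a given partial run $\rho$ exactly when its flips agree with $\rho$ and the fixed call sequence of $\rho$ returns the answers of $\rho$. The probability of this is
$$w(\rho)\sum_M\mathrm{sgn}(\rho,M)\,m_W(P(\rho,M)).\tag{5.1}$$
Event $(v,k)$ has at least $k$ events in its past, so only sets $M\subseteq V\times\{1,\dots,H\}$ contribute. The absolute values of the terms in (5.1) thus total at most $2^{|V|H}w(\rho)$.

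It follows that the probability of running for more than $t$ steps is at most $2^{|V|H}$ times the same probability in the fair chain, which tends to zero. The same bound makes the sum of (5.1) over complete runs absolutely convergent. Applying Lemma 3.5 and grouping by monomial gives (3.2). ∎

### 5.2 Constructing a World with Chosen Moments

To give a one-event fragment the moment $t$, we bias that event's answer by $t$. For two marked events with a common ancestor, we let the ancestor draw a hidden fair sign $\xi$, and bias the two answers by $\tau_1\xi$ and $\tau_2\xi$. Each answer alone has mean zero, while their product has mean $\tau_1\tau_2$. The general construction links all marked events in this way, for many fragments at once.

Let $\mathcal D$ be a finite nonempty set of fragments, each with at most $H$ events. An event of an unfolding *matches* $D\in\mathcal D$ if it is a marked event of $D$ and has the same past in both. This comparison includes inputs and ignores marks.

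A *cover* of a pattern $P$ is a subset $\mathcal C\subseteq\mathcal D$ with two properties. The marked sets of its members partition the marked set of $P$. Also, every marked event of every $D\in\mathcal C$, viewed as an event of $P$, matches $D$.

**Lemma 5.2.** *For all sufficiently small $t\in\mathbb R^{\mathcal D}$, there is a world $W_t$ with finite state spaces and horizon $H$ such that every pattern $P$ satisfies*
$$m_{W_t}(P)=\sum_{\mathcal C\text{ a cover of }P}\ \prod_{D\in\mathcal C}t_D.$$

*Proof.* For each $D\in\mathcal D$, join two marked events when their pasts in $D$ intersect. The resulting graph is connected. Otherwise, $D$ would split into two disjoint nonempty closed sets, and no arrow can join such sets.

Choose a spanning tree $T_D$ of this graph. For each tree edge $g$, choose an event lying in the pasts of both endpoints. When an event with that name occurs, it draws a fair sign $\xi_{D,g}$. All these signs are independent.

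After an event, the node stores the event's past and all signs drawn within it. If that past has more than $H$ events, it stores $\bot$ instead. Initial states are empty. A node can compute its new state from its input and the states it reads, and there are finitely many possible states.

Let $\delta=1/|\mathcal D|$, and assume $|t_D|\le\delta^H$ for all $D$. Since $D$ has at most $H$ marked events, we can give each a number $\tau_{D,e}$ with $|\tau_{D,e}|\le\delta$ and $\prod_e\tau_{D,e}=t_D$. Define the bias of an event $e$ by
$$b_e=\sum_{D\text{ matched by }e}\ \tau_{D,e}\prod_{g\in T_D\text{ incident to }e}\xi_{D,g}.$$
The event knows every sign in this expression, and $|b_e|\le1$. It answers $+1$ with probability $(1+b_e)/2$, using fresh randomness that it does not store. An event whose past exceeds $H$ events matches nothing, so the world has horizon $H$.

For a fixed call sequence, the answers are independent given the signs. Hence $m_{W_t}(P)=\mathbb E\prod_{e\text{ marked}}b_e$. Each term of the expanded product assigns every marked event to a fragment that it matches.

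If exactly one endpoint of an edge $g\in T_D$ is assigned to $D$, then $\xi_{D,g}$ appears once, and the term has mean zero. Since $T_D$ is connected, a surviving term assigns to $D$ either all its marked events or none. These terms are exactly the covers. In each, every sign that appears does so twice, and the remaining factors multiply to $\prod_{D\in\mathcal C}t_D$. ∎

### 5.3 No Cancellation at the Lowest Weight

Give both $t_D$ and $\theta_D$ the *weight* $|D|$. The weight of a monomial is the sum of the weights of its factors.

**Lemma 5.3.** *For any fragment $F$, the polynomial $m_{W_t}(F)$ consists of the term $t_F$, if $F\in\mathcal D$, together with terms of weight greater than $|F|$.*

*Proof.* Each member of a cover is the union of the pasts of its marked events. It is therefore a closed set in $F$, with the same arrows and inputs. The members together contain all events of $F$, because $F$ equals its core.

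A cover with one member must thus be $\{F\}$. In a larger cover, the members cannot be pairwise disjoint, because $F$ is connected and no arrow joins disjoint closed sets. Their sizes then total more than $|F|$. ∎

**Proposition 5.4.** *If $\widehat\Phi_y\ne0$ and its lightest monomial has weight $h$, then $\Phi$ fails at $y$ in a world with finite state spaces and horizon $\max(h,1)$.*

*Proof.* Let $\mathcal D$ contain all fragments with at most $\max(h,1)$ events. By Lemma 5.1, all experiments halt almost surely in $W_t$. The value of $\Phi$ there is the polynomial in $t$ obtained by substituting $m_{W_t}(F)$ for each $\theta_F$ in $\widehat\Phi_y$.

By Lemma 5.3, the weight-$h$ part of this polynomial is the weight-$h$ part of $\widehat\Phi_y$, with $\theta$ renamed to $t$. The polynomial is therefore nonzero, so it has a nonzero value at some arbitrarily small $t$. ∎

This proves the forward direction.

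## 6 Backward Direction: Balance Implies Validity

Suppose $\Phi$ is balanced. By Lemma 5.1, it vanishes in every world of finite horizon. We reach all other worlds by approximation, which avoids evaluating an infinite series at their moments.

Let $W$ be a world in which the experiments of $\Phi$ halt almost surely. Define $W_H$ to update its states as $W$ does, while also tracking the set of events in each past. An event whose past has at most $H$ events gives the answer of $W$. Any other event answers with a fresh fair sign that is stored nowhere. In a fixed call sequence, that sign is independent of all other answers. Thus $W_H$ has horizon $H$.

A run with at most $H$ calls has the same probability in $W$ and $W_H$. For each experiment of $\Phi$, these runs have total probability $1-\varepsilon_H$, where $\varepsilon_H\to0$ by almost-sure halting. Each atom of that experiment therefore differs between the two worlds by at most $\varepsilon_H$.

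For fixed $y$, the specification is a polynomial in finitely many atoms, and it vanishes in every $W_H$. By continuity, it vanishes in $W$. This completes the proof of Theorem 3.8(1). ∎

## 7 Deciding Balance

Balance asks that infinitely many coefficients vanish, each of which may be an infinite sum. We build one automaton that computes them all, up to positive factors.

### 7.1 Writing Fragments on Tapes

A *slot* is a block of tapes, with one tape for each node and one for each edge of $G$. To encode a fragment, write the inputs and marks of the events of $v$, in order, on the tape of $v$. On the tape of an edge $u\to v$, record the order of the calls to $u$ and $v$ as a word over $\{u,v\}$.

This encoding depends only on the fragment, because $(u,k)$ precedes $(v,l)$ exactly when there is an arrow from the first to the second. Conversely, the tapes determine all events, inputs, marks, and arrows. A slot whose tapes are all empty is *blank*.

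If $\Phi$ has degree $d$, each monomial of $\widehat\Phi_y$ has at most $r=d|V|$ factors. We use $r$ slots, along with one tape for each variable of $\Phi$.

### 7.2 An Automaton for One Atom

Let $\sigma:V\to\{0,1,\dots,r\}$. A pair $(\rho,M)$ *fits* $\sigma$ if two conditions hold. First, $\sigma$ is zero exactly on the nodes with no event in the core of $P(\rho,M)$. Second, two other nodes have the same value exactly when they belong to the same fragment. In that case, $\sigma$ places each fragment in its own slot.

**Lemma 7.1.** *Given $\sigma$ and an atom whose experiment has $n$ control states, one can construct an automaton with $n\,2^{O(|V|^2)}$ states. It uses the atom's variable tapes and the slots named by $\sigma$. Its value on given tape contents is*
$$\sum w(\rho)\,\mathrm{sgn}(\rho,M),$$
*summed over pairs with $\rho$ accepting that fit $\sigma$ and produce those logs and slot contents.*

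*Proof.* We temporarily allow transitions that write nothing or write several letters. The automaton simulates the fair chain, copying the named logs to their variable tapes.

At each call, it guesses whether the event is *skipped*, *kept unmarked*, or *kept marked*. For each possible answer $o$, the transition has weight $o/2$ if the event is marked and $1/2$ otherwise. A call to $v$ may be kept only if $\sigma(v)\ne0$. A kept call writes in slot $\sigma(v)$, appending its input and mark to the tape of $v$ and the letter $v$ to each incident edge tape.

The kept events form exactly the core if and only if both of the following hold.

1. No kept call to $v$ comes after a skipped call to a node read by $v$.
2. Every kept unmarked call to $u$ is eventually followed by a kept call to a node that reads $u$.

Indeed, the first condition says that the kept set is closed. The second, applied repeatedly, gives every kept event a path to a marked event. The core clearly satisfies both.

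Each condition can be checked by remembering one set of nodes. The automaton also remembers which nodes have had a kept call, and for which edges $u\to v$ a kept call to $u$ has preceded a kept call to $v$. These last two sets determine the components of the core. The automaton gives final weight one when the experiment accepts, both conditions hold, and the components agree with $\sigma$. All other final weights are zero. Each pair in the statement then corresponds to exactly one accepting path, with the required weight and output.

Split transitions that write several letters by adding intermediate states. It remains to remove the silent transitions, which are flips, ignored writes, and skipped calls. Let $R$ be their weight matrix. From any state, these transitions copy distinct transitions of the fair chain, with the same nonnegative weights. Each row sum of $R^t$ is thus at most the probability that the fair chain, started in the corresponding control state, makes at least $t$ steps. This probability decays geometrically.

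Hence $\sum_tR^t=(1-R)^{-1}$ converges and has rational entries. Multiplying each remaining transition matrix and the final vector on the left by $(1-R)^{-1}$ removes the silent transitions and preserves all values. ∎

### 7.3 General Construction

Let $\Phi$ be acyclic. For each of its products, consider every choice of one map $\sigma$ per atom such that different atoms use disjoint slots. The resulting automata share only variable tapes. By acyclicity, we can multiply them one at a time using Lemma 2.3. Let $\mathcal A_\Phi$ be the sum of all these automata, each scaled by the coefficient of its product in $\Phi$.

We sum over all placements because the indeterminates commute. The same monomial can arise with its fragments distributed among the atoms in different ways, and these contributions must be allowed to cancel.

**Lemma 7.2.** *$\mathcal A_\Phi$ is zero if and only if $\Phi$ is balanced.*

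*Proof.* The value is zero unless every slot is blank or encodes a fragment. Take such slot contents, with fragment $D$ occurring $k_D$ times, and take values $y$ on the variable tapes.

A contribution to the coefficient of $\prod_D\theta_D^{k_D}$ in $\widehat\Phi_y$ chooses a product of $\Phi$ and a pair $(\rho,M)$ for each of its atoms. These pairs must together yield each $D$ exactly $k_D$ times. Their fragments can be placed in slots with matching contents in exactly $\prod_Dk_D!$ ways. Each placement corresponds to one choice of the maps $\sigma$.

By Lemma 7.1, the value of $\mathcal A_\Phi$ is therefore that coefficient times $\prod_Dk_D!$. Every monomial of degree at most $r$ is represented by some slot contents, which proves the claim. ∎

*Proof of Theorem 3.8(2) and (3).* There are at most $(r+1)^{d|V|}$ choices of maps for each product. Thus $\mathcal A_\Phi$ has $N\le Jn^d\,2^{\mathrm{poly}(d,|V|)}$ states. Its weights come from rational matrix inversions and products, so their bit lengths are polynomial in $N$ and the input size. By part 1 and Lemma 7.2, $\Phi$ is valid exactly when $\mathcal A_\Phi$ is zero.

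By Theorem 2.1, it suffices to evaluate all tuples of length below $N$. Enumerating tuples and paths takes space polynomial in $N$ and the input size, which is at most exponential. If $G$, $d$, and the number of variables are fixed, the construction takes polynomial time and uses a fixed number of tapes. Theorem 2.2 then gives the polynomial time bound.

Finally, suppose $\Phi$ is not valid. Some tuple of length below $N$ has a nonzero value. Every event in a slot occupies at least one letter, so this tuple gives logs $y$ of total length below $N$ and a monomial of $\widehat\Phi_y$ of weight below $N$. Proposition 5.4 supplies the required world. ∎

## 8 Related Work

Our starting point is the view of experiment design as program verification set out by Zhang et al. [2026], along with their use of node functions and unobserved terms. Their experimenter modifies unobserved terms directly. Ours acts only through inputs.

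### 8.1 Constraints of Hidden-Variable Models

The closest predecessor of Theorem 3.8(1) is the theorem of Evans [2018] that nested Markov constraints exhaust the equalities of a discrete hidden-variable DAG. The idea of proving completeness through parity perturbations of the uniform distribution comes from that work. Coordinates indexed by connected sets appear in Drton and Richardson [2008].

For a finite DAG, constraints can also be derived by quantifier elimination [Geiger and Meek 1999], and Sachs et al. [2026] derive complete constraints, including inequalities, for a class of such graphs. Shpitser and Pearl [2006] give a complete identification algorithm. These methods apply to a bounded unrolling of an experiment. Our procedure handles all run lengths together, including cancellations between runs of different lengths.

### 8.2 Independence in Probabilistic Programs

Type systems [Gorinova et al. 2022] and program logics [Bao et al. 2021; Li et al. 2023] provide sound proofs of conditional independence. Barthe et al. [2020] study decision problems, including independence, for probabilistic programs over finite fields.

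Murawski and Ouaknine [2005] decide contextual equivalence for a class of probabilistic programs using automata. Fijalkow et al. [2020] decide whether every strategy of a Markov decision process yields the trace distribution of a given chain. These two results concern linear equalities against a single environment. We treat polynomial equalities against several mechanisms whose hidden communication is limited by a graph. Broader quantitative questions about schedulers are undecidable [Giro and D'Argenio 2007; Dimitrova et al. 2020].

### 8.3 Multitape Automata

Our final zeroness test is due to Harju and Karhumäki [1991], with efficient versions by Worrell [2013] and Arvind et al. [2024]. Encoding a partial order by its projections is standard in trace theory, and Varricchio [1992] extends decidability to partially commutative series. Our contribution is the reduction to these tools: free coordinates for worlds with memory, and a finite automaton for the expansion of a specification in them. The reductions in Theorem 4.4 adapt classical arguments.

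## 9 Limitations and Future Work

Theorem 4.4 rules out a complete verifier for general inequalities, such as bounds on the error rate of a test. Several other restrictions may be removable.

- Our experiments are finite-state. We have not treated counters or recursion.
- Every node has unrestricted memory. Freedom from carryover can be expressed with separate nodes or separate subjects, but we cannot declare that a repeatedly called node is memoryless.
- Corollary 4.3 concerns rational formulas in finitely many probabilities. It does not decide identification from the full distribution of an unbounded log.
- We have no lower bound matching exponential space, and our proofs have not been mechanized.
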